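# The k-th level spacing in β-ensembles: A universal second-order law between the edges and the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the spacing between the $k$th and $(k+1)$st eigenvalue approaches its bulk distribution $p$, for every Dyson index $\beta>0$. We treat the chiral Gaussian β-ensemble, with any number of zero modes and a fixed number of flavours of arbitrary masses, and β-ensembles with a regular one-cut analytic potential. After unfolding and normalising the mean to one, the spacing distribution is $p+\frac12v_k(s^2p)''$, up to $\mathcal O(\hat k^{-3+\varepsilon})$ in total variation. Here $\hat k$ is the number of levels to the nearer edge, and the bound is uniform in the matrix size. The coefficient $v_k=\mathcal O(\hat k^{-2})$ is given explicitly by a Schwarzian derivative. The result extends to several consecutive spacings, symmetrised under reversal. The proof represents a rigid log-gas as a mixture of pinned chains with finite interaction range.

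## 1. Introduction

Spectra are most often compared with random matrix theory through their nearest-neighbour spacings. The curve used for this purpose, the Gaudin–Mehta distribution, is derived in the bulk. In applications such as the Dirac operator of Quantum Chromodynamics, however, the relevant eigenvalues are the smallest ones, and each has a definite label $k$.

Akemann, Gorski and Kieburg [1] computed the $k$th spacing distribution at the hard edge of the chiral Gaussian unitary ensemble. They found it very close to the bulk distribution, with little dependence on the number $\nu$ of zero modes or on the flavours. Although the correlation kernel converges only like $k^{-1}$, they argued heuristically for a rate $k^{-2}$ at both the hard and the soft edge, and left this as an open problem. They expected the same closeness in the orthogonal and symplectic classes.

Spacings with a prescribed label are difficult even in the bulk, because the position of the $k$th eigenvalue fluctuates over many mean spacings. Convergence to the Gaudin–Mehta law is due to Tao [2] for the Gaussian unitary ensemble. Erdős and Yau [3] proved universality for $\beta\ge1$, with an error that is a small negative power of the matrix size $n$. Bekerman, Figalli and Guionnet [4] compared general potentials with the Gaussian one, with an error of roughly $1/n$. For recent results on Wigner matrices and on tail bounds see [5, 6]. Correction terms are known in the circular ensembles, where the label plays no role. For $\beta=1,2,4$, Forrester and Shen [7] showed that the $n^{-2}$ term there is a multiple of $(s^2p)''$. For $\beta=2$, Nishigaki [8] found that this term cancels in the ratio of consecutive spacings.

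In the present article we prove the rate predicted in [1] and compute the term of order $k^{-2}$. The result holds for all $\beta>0$, in the chiral ensemble and for regular one-cut analytic potentials. One formula covers the hard edge, the soft edge and the bulk.

The reason is structural. To third order, and after symmetrisation, the spacings of every rigid log-gas are a random dilation of one fixed law. Normalising the mean removes the mean of the dilation, and only its variance survives.

To show this, we split the logarithm into a convex part of finite range, a one-dimensional Coulomb part and a smooth remainder. For ordered particles the Coulomb part is a harmonic pinning, as in the classical treatment of jellium [9]. The remainder has the right sign for a real Hubbard–Stratonovich transformation, a device used for spin systems in [10]. We also use loop equations [11] and changes of variables in the spirit of [4, 12]. The results we quote without proof are the local law of [13], the bulk limit of [14] and a correlation inequality [15].

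Section 2 states the results for the two ensembles, and Section 3 gives a general version. The decomposition is derived in Section 4, and the resulting chains are analysed in Section 5. Section 6 completes the proofs and Section 7 concludes. Appendix A contains the estimates on counting functions.

## 2. Transition from the Edge to the Bulk Spacing Distribution

### 2.1 The ensembles and the second-order law

Let $x_1<\dots<x_n$ have joint density proportional to $\prod_{i<j}(x_j-x_i)^\beta\prod_je^{-\beta\mathcal V(x_j)}$. Let $\rho$ be the equilibrium density, of mass $n$ and with support $[A,B]$. We consider two families.

**(C) The chiral ensemble.** For real $\nu\ge0$ and masses $m_f\ge0$, the weight on $x>0$ and the equilibrium density are
$$e^{-\beta\mathcal V(x)}=x^{\beta(\nu+1)/2-1}e^{-\beta x/2}\prod_{f=1}^{N_{\rm f}}(x+m_f^2),\qquad \rho(x)=\frac{\sqrt{(x-A)(B-x)}}{2\pi x},$$
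with $A,B=(\sqrt{n+\nu}\mp\sqrt n)^2$. For $\beta=2$, the $\sqrt{x_j}$ are the Dirac eigenvalues of [1].

**(V) Regular one-cut potentials.** Here $\mathcal V=nV/2$, with $V$ as in [13]. That is:

- $V$ is analytic on $\mathbb R$.
- For $x\ge M_0$ one has $V'(x)\ge c$ and $\sup_{M_0\le y\le x}V'(y)/y\le CV(x)$, and likewise for $V(-x)$.
- $\rho(x)=\frac n\pi\mathsf r(x)\sqrt{(x-A)(B-x)}$, with $\mathsf r$ analytic and positive on $[A,B]$.
- The effective potential $\mathcal V(x)-\int\log|x-t|\rho(t)dt$ is minimal only on $[A,B]$.

Put $\mathcal N_0(x)=\int_{-\infty}^x\rho$, let $\gamma:[0,n]\to[A,B]$ be its inverse, and set $\hat k=\min(k,n-k)$. For fixed $r\ge1$, the unfolded spacings and their normalised version are
$$s_a=\mathcal N_0(x_{k+a})-\mathcal N_0(x_{k+a-1}),\quad a=1,\dots,r,\qquad \bar s=\frac{r\,s}{\mathbb E(s_1+\dots+s_r)}.\tag{1}$$
Let $\bar p_k$ be the average of the laws of $(\bar s_1,\dots,\bar s_r)$ and $(\bar s_r,\dots,\bar s_1)$. For $r=1$ this is the $k$th spacing distribution with unit mean.

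The bulk distribution $p$ is the law of $r$ consecutive spacings of the unit-density $\mathrm{Sine}_\beta$ process [14], seen from a typical point (the Palm measure). We write $\langle F\rangle=\int F\,dp$ and
$$\mathcal DF=\sum_{a,b}s_as_b\,\partial_a\partial_bF,\qquad \mathcal D^*p=\sum_{a,b}\partial_a\partial_b(s_as_b\,p).$$
For $r=1$ we have $\mathcal D^*p=(s^2p)''$. We show in Section 6.3 that $p$ has a smooth density and that $\mathcal D^*p$ is integrable.

**Theorem 1.** *Fix $\beta>0$, $r\ge1$, $\varepsilon>0$, and either $N_{\rm f}$ or $V$. There is a constant $C$, independent of $n,k,\nu$ and the masses, such that for $\hat k\ge C$*
$$\Big\|\bar p_k-p-\frac{v_k}2\,\mathcal D^*p\Big\|_{\rm TV}\le C\hat k^{-3+\varepsilon}.\tag{2}$$
*The coefficient $v_k=\mathcal O(\hat k^{-2})$ is*
$$v_k=-\frac1{\beta\pi^2}\left[\frac14\Big(\frac{w'}{w}\Big)^2+\frac16\{w,u\}\right]_{u=k},\qquad w(u)=\sqrt{\frac{\gamma(u)-A}{B-\gamma(u)}},\tag{3}$$
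*where $\{w,u\}=w'''/w'-\frac32(w''/w')^2$ is the Schwarzian derivative.*

The flavours do not appear in (3). They affect only the error term, whatever their masses.

### 2.2 The hard and the soft edge

If $w\propto u^\alpha$, the bracket in (3) equals $(1+2\alpha^2)/(12k^2)$. A hard edge has $\alpha=1$ and a soft edge has $\alpha=1/3$, which gives the leading behaviour
$$v_k^{\rm hard}=-\frac1{4\beta\pi^2k^2},\qquad v_k^{\rm soft}=-\frac{11}{108\,\beta\pi^2k^2}.$$
The crossover is also explicit. As $n\to\infty$ in (C) with $\nu>0$, we have $w\propto t$, where $\pi u=\nu(t-\arctan t)$. Hence
$$v_k\longrightarrow-\frac{3t^4+18t^2+11}{12\beta\nu^2t^6},\qquad \pi k=\nu(t-\arctan t).$$
At the centre of the Gaussian ensemble, (3) gives $v_{n/2}=-1/(6\beta n^2)$. In all these cases the order $\hat k^{-2}$ is exact, because $\int s_1^2\,\mathcal D^*p=2\langle s_1^2\rangle\neq0$.

**Corollary 2.** *Under the assumptions of Theorem 1 the following hold.*

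*(a) Fix $\nu$ in (C) and let $n\ge k^2$. Uniformly in $n$ and the masses, the law of $\sqrt{x_{k+1}}-\sqrt{x_k}$ divided by its mean is, in total variation,*
$$p(s)-\frac{(s^2p(s))''}{8\beta\pi^2k^2}+\mathcal O(k^{-3+\varepsilon}).\tag{4}$$

*(b) Any statistic of $(s_1,\dots,s_r)$ that is invariant under dilation and reversal, such as $\min(s_1,s_2)/\max(s_1,s_2)$, has its bulk law up to $\mathcal O(\hat k^{-3+\varepsilon})$ in total variation.*

*(c) Move any eigenvalue outside $[A,B]$ to the nearer edge, and do not unfold. The law of $x_{k+1}-x_k$ divided by its mean is then $p+\mathcal O(\hat k^{-2+\varepsilon})$ in total variation.*

Part (a) concerns exactly the distribution studied in [1].

## 3. Counting Functions and Rigid Log-Gases

Let $K$ be a large integer. A quantity is *negligible* if it is $\mathcal O(K^{-D})$ for every $D$. We write $X\prec Y$ if $\|X\|_{L^q}\le C_{q,\varepsilon}K^\varepsilon Y$ for all $q$ and all $\varepsilon>0$.

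**Definition 3.** Random points $y_{-K}\le\dots\le y_K$ form a *rigid log-gas of size $K$* if the following hold, with constants independent of $K$.

**(G1)** $y_j-j\prec1$, uniformly in $j$.

**(G2)** There is a σ-field $\mathcal G$, for which $y_{\pm K}$ are measurable, with the following property. Off a $\mathcal G$-event of negligible probability, the other points have conditional density proportional to
$$\prod_{i<j}(y_j-y_i)^\beta\exp\Big(\frac\beta2\sum_{i,j}S(y_i,y_j)-\beta\sum_jU(y_j)\Big),\qquad |i|,|j|<K,$$
on the ordered configurations between $y_{-K}$ and $y_K$. Here $U$ is $\mathcal G$-measurable. The function $S$ is deterministic, symmetric and smooth on $[-3K,3K]^2$, with $\partial^\alpha S=\mathcal O(K^{-|\alpha|})$ for $|\alpha|\ge1$.

**(G3)** Off the same event, the function
$$e(y)=U'(y)-{\rm p.v.}\!\int_{-K}^K\Big(\frac1{y-t}+\partial_1S(y,t)\Big)dt$$
satisfies $\sup_{|y|\le K/2}|e^{(i)}(y)|\prec K^{-1-i}$ for every $i\ge0$.

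Condition (G3) says that unit density is nearly in equilibrium. For such a gas put $s_a=y_a-y_{a-1}$, and define $\bar s$ and its symmetrised law $\bar p$ as in (1).

**Theorem 4.** *Fix $\beta>0$, $r\geq1$ and $\varepsilon>0$. For every rigid log-gas of size $K$ there is a number $v=\mathcal O(K^{-2+\varepsilon})$ such that*
$$\Big\|\bar p-p-\frac v2\mathcal D^*p\Big\|_{\rm TV}=\mathcal O(K^{-3+\varepsilon}).$$
*The constants depend only on $\beta,r,\varepsilon$ and those in Definition 3.*

We now check that our ensembles are of this kind. Let $d$ be the distance from $\gamma(k)$ to $\{A,B\}$. The explicit densities give the following facts, uniformly in $n$ and $\nu$.

- One has $d\rho(\gamma(k))\asymp\hat k$. In (C), use $\int_A^x\sqrt{t-A}\,dt/t\asymp(x-A)^{3/2}/x$.
- For $1\le R\le(B-A)/d$, the mass of $\rho$ within distance $Rd$ of $\gamma(k)$ lies between $c\hat kR^{1/2}$ and $C\hat kR^{3/2}$.
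- The function $\rho$ is analytic in $|z-\gamma(k)|<d/2$, with $|\rho(z)|\asymp\rho(\gamma(k))$. Hence $X(y)=\gamma(k+y)$ is analytic in $|y|\le c\hat k$, with $|X'(y)/X'(0)-1|\le\frac12$.

Let $\mathcal N(x)=\#\{j:x_j\le x\}$ and $y_j=\mathcal N_0(x_{k+j})-k$. Choose any $K$ with $\hat k^{1/5}\le K\le c_0\hat k$, where $c_0$ is a small constant.

**Lemma 5.** *In both families, for all real $x$ and all $q$,*
$$\|\mathcal N(x)-\mathcal N_0(x)\|_{L^q}\le C_q\log\big(2+\min(\mathcal N_0(x),n-\mathcal N_0(x))\big).\tag{5}$$
*If $f$ is smooth, supported in $[-K,K]$, and $|f^{(i)}|\le K^{-i}$ for $i\le4$, then*
$${\rm Var}\sum_jf(y_j)=\frac1{\beta\pi^2}\iint f'(y)f'(t)\log\frac{w(k+y)+w(k+t)}{|w(k+y)-w(k+t)|}\,dy\,dt+\mathcal O(K^{-1+\varepsilon}).\tag{6}$$

The proof is in Appendix A. What matters is that the errors are controlled by $\hat k$ and not by $n$.

**Lemma 6.** *The points $y_j$, $|j|\le K$, form a rigid log-gas of size $K$.*

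*Proof.* If $|y_j-j|>t$, then $|\mathcal N-\mathcal N_0|\ge t$ at one of the points $\gamma(k+j\pm t)$. Thus (5) gives (G1).

Let $\mathcal G$ be generated by the $x_{k+j}$ with $|j|\ge K$, and restrict to the event $|y_{\pm K}\mp K|\le K/4$. The substitution $x=X(y)$ gives (G2) with
$$S(y,t)=\log\frac{X(y)-X(t)}{y-t},\qquad U=\mathcal V(X)-\sum_{|j|\ge K}\log|X-x_{k+j}|+\Big(\frac12-\frac1\beta\Big)\log X'.$$

On $(A,B)$ we have $\mathcal V'(x)={\rm p.v.}\int\rho(t)(x-t)^{-1}dt+e_0(x)$. In (V) the term $e_0$ vanishes. In (C) it is a combination of $1/x$ and the $1/(x+m_f^2)$ with bounded coefficients. Therefore
$$e=X'e_0(X)+\Big(\frac12-\frac1\beta\Big)\frac{X''}{X'}-X'\int\frac{d\delta(t)}{X-t}.$$
Here $d\delta$ is the counting measure of the conditioned eigenvalues minus the restriction of $\rho$ to the complement of $X([-K,K])$.

The first two terms obey (G3) by Cauchy's estimates. The measure $d\delta$ vanishes on $X((-3K/4,3K/4))$, and its distribution function is bounded by $|\mathcal N-\mathcal N_0|+1$. By (5), this bound has $L^q$ norm at most $C\log K+C\log(2+|t-\gamma(k)|/d)$. One integration by parts proves (G3) for the last term. ∎

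## 4. Decomposition at Finite Size

### 4.1 Splitting the logarithm

Fix a small $\varepsilon>0$ and put
$$\ell=K^{1-\varepsilon},\qquad \ell_+=K^{1-\varepsilon/2}.$$
We write $X\lesssim Y$, or $X=\widetilde{\mathcal O}(Y)$, if $|X|\le C_\varepsilon K^{C\varepsilon}Y$ with $C$ independent of $\varepsilon$. Let $\chi$ be a smooth cutoff that equals one on $[-2,2]$ and is supported in $(-3,3)$.

Choose an even $\phi\in C_c^\infty(-1,1)$ with $\phi\ge0$, $\hat\phi\ge0$ and $\phi(0)=1$. Then $\phi(y)=\int\cos(\omega y)\varpi(d\omega)$ for a probability measure $\varpi$ of unbounded support. Define even functions $\mathsf q$ and $g$ by
$$\mathsf q''(y)=\frac{1-\phi(y/\ell)}{y^2},\qquad g(y)=\int_{|y|}^\infty(t-|y|)\frac{\phi(t/\ell)}{t^2}\,dt,$$
and put $\mu=\mathsf q'(\infty)$, a positive constant times $1/\ell$. Compare second derivatives, and first derivatives at infinity. With a suitable additive constant in $\mathsf q$, this gives
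$$-\log|y|=g(y)-\mu|y|+\mathsf q(y).\tag{7}$$

On $(0,\infty)$ the function $g$ is convex, and it vanishes beyond $\ell$. The function $\mathsf q$ is smooth, with $|\mathsf q^{(i)}(y)|\le C_i(\ell+|y|)^{-i}$ for $i\ge2$. The decisive property is
$$\widehat{\mathsf q''}(\omega')=\frac\pi\ell\int(|\omega|-\ell|\omega'|)_+\,\varpi(d\omega)\ \ge\ \frac c\ell\,\mathbf 1_{|\omega'|\le1/\ell}.\tag{8}$$

We also need the operator
$$\mathcal Af(y)=2\mu f(y)+\int_0^\ell g''(t)\,[2f(y)-f(y+t)-f(y-t)]\,dt.$$
Integration by parts gives the principal value identity
$$g'*f'=-(\mathcal A-2\mu)f.\tag{9}$$
The operator $2\mu-\mathcal A$ generates a symmetric Lévy process with jumps of size at most $\ell$. So $2\mu\mathcal A^{-1}$ is convolution with the law of this process at an exponential time. In units of $\ell$, that law is independent of $K$ and has exponential tails.

### 4.2 The mixture of chains

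Let $L=\lfloor K/4\rfloor$ and $I=\{j:-L<j<L+r\}$. A *chain* is the probability measure proportional to $e^{-\beta H}$ on ordered configurations $(y_j)_{j\in I}$, where
$$H=\sum_{i<j}g(y_j-y_i)+\sum_{j\in I}\Big[\mu(y_j-j)^2+\int_0^{y_j}W\Big].\tag{10}$$
The points $y_j=b_j$, $j\in\mathbb Z\setminus I$, are frozen, and pairs of frozen points are omitted from the sum. We always require that $W$ is continuous, $\sup|W|\lesssim1/K$ and $\sup|b_j-j|\lesssim1$.

Let $\mathsf Q_*$ be the chain with $W=0$ and $b_j=j$. It depends only on $K,\beta,r$ and $\varepsilon$.

**Proposition 7.** *Consider a rigid log-gas of size $K$, and fix $i_0$. After a negligible change of its law in total variation, there is a σ-field $\mathcal F$ on an enlarged probability space with the following property. Off an $\mathcal F$-event of negligible probability, the conditional law of $(y_j)_{j\in I}$ is a chain with*
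$$W=\mathcal Ah,\qquad \sup|h^{(i)}|\le K^\varepsilon\ell^{-i}\quad(0\le i\le i_0).\tag{11}$$

We take $i_0=\lceil100/\varepsilon\rceil$ from now on.

*Proof.* Condition on $\mathcal G$. By (G1) we may assume $|y_{\pm K}|\le2K$. All sums run over $|i|,|j|<K$. Put
$$\mathcal C(y,t)=\mathsf q(y-t)-S(y,t),\qquad \zeta(y)=\sum_j(\mathbf 1_{y_j\le y}-\mathbf 1_{j\le y}).$$
Ordered points satisfy $\sum_{i<j}(y_j-y_i)=2\sum_jjy_j$. Insert (7) into (G2) and expand the smooth interaction around the lattice. Up to a constant, the energy becomes
$$\sum_{i<j}g(y_j-y_i)+\sum_j\Big[U(y_j)+\sum_i\mathcal C(y_j,i)-2\mu jy_j\Big]-\frac12\iint\big[\mathsf q''(y-t)+\partial_1\partial_2S(y,t)\big]\zeta(y)\zeta(t)\,dy\,dt.\tag{12}$$

Multiply $\partial_1\partial_2S$ by $\chi(y/K)\chi(t/K)$, which does not affect (12). Then apply the Fourier multiplier $\chi(3\ell\omega)$ in each variable. Since $\ell/K=K^{-\varepsilon}$, this changes the energy by a uniformly negligible amount. This is the change of law in the statement.

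The modified kernel has frequencies in $[-1/\ell,1/\ell]$ and Hilbert–Schmidt norm $\mathcal O(1/K)$. By (8), its sum $\Gamma$ with $\mathsf q''(y-t)$ is positive semidefinite for large $K$.

Let $Z_0$ be an independent centred Gaussian process with covariance $\Gamma/\beta$, and set $Z=Z_0+\Gamma\zeta$. By the Cameron–Martin formula, the law of $Z$ given the points has density
$$\exp\Big(\beta\int Z\zeta-\frac\beta2\iint\Gamma\zeta\zeta\Big)$$
relative to the law of $Z_0$. By Bayes' formula, conditioning on $Z$ therefore cancels the last term of (12). It replaces that term by $-\int Z\zeta=\sum_j\int_j^{y_j}Z$. The energy now has the form (10), with
$$W(y)=Z(y)+U'(y)+\sum_i\partial_1\mathcal C(y,i)-2\mu y.$$

Replacing the sum by an integral over $[-K,K]$ costs a function whose $i$th derivative is $\mathcal O(\ell^{-1-i})$. For $|y|\le K/2$, identity (7) gives
$$\int_{-K}^K\mathsf q'(y-t)\,dt=2\mu y-{\rm p.v.}\!\int_{-K}^K\frac{dt}{y-t}.$$
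Hence $W=Z+e$ there, up to the error just described.

We have $\partial_1^i\partial_2^i\Gamma=\mathcal O(\ell^{-2-2i})$, $\int|\partial_1^i\Gamma|\,dt=\mathcal O(\ell^{-1-i})$ and $\sup|\zeta|\prec1$. Together with Gaussian moment bounds, Sobolev's inequality on intervals of length $\ell$, and (G3), these give
$$\sup_{|y|\le K/2}|W^{(i)}|\prec\ell^{-1-i}.$$

Let $\mathcal F$ be generated by $\mathcal G$, $Z$ and the points with $j\notin I$. Off a negligible event, the free points lie in $[-K/3,K/3]$. Labels with $|j|\ge K$ are out of interaction range, so their frozen positions may be assigned at will. Cut $W$ off smoothly between $K/3$ and $K/2$, and put $h=\mathcal A^{-1}W$. ∎

## 5. Asymptotic Analysis of the Chains

### 5.1 Monotonicity and rigidity

We use the following criterion [15]. If two probability densities on $\mathbb R^m$ satisfy
$$f_1(x)f_2(y)\le f_1(x\wedge y)f_2(x\vee y),\tag{13}$$
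then $f_2$ stochastically dominates $f_1$. By Strassen's theorem, they then have a coordinatewise ordered coupling.

A convex function of $y_j-y_i$, set to $+\infty$ for $y_j\le y_i$, is submodular. Thus a chain increases stochastically when $b$ increases or $W$ decreases.

**Lemma 8.** *In every chain, $\max_j|y_j-j|\lesssim1$ off an event of negligible probability.*

*Proof.* Apply Proposition 7 to the Gaussian ensemble. By (G1), at least one chain $(W^0,b^0)$ in the mixture has the stated property. Translating all its points by $t$ gives the measure (10) with data $(W^0(\cdot-t)-2\mu t,\ b^0+t)$. For a suitable $t\lesssim1$, this measure dominates the given chain, and the translate by $-t$ is dominated by it. ∎

### 5.2 The loop equation

Let $N(y)=j+\frac12$ for $y_j<y<y_{j+1}$, and $N(y_j)=j$. For a smooth function $h$, put
$$\xi(y)=N(y)-y-h(y),\qquad \varrho=1+h',\qquad D_u=\sum_ju(y_j)\partial_{y_j}.$$

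**Lemma 9.** *Let $u$ be smooth and supported in $[-K/8,K/8]$. Let $\mathsf Q$ be a chain with $W=\mathcal Ah$ on the support of $u$. For smooth $G$ with $G$ and $D_uG$ bounded,*
$$\beta\,\mathsf Q\Big[G\int\xi\,\mathcal A(\varrho u)\Big]=-\mathsf Q[D_uG]+\mathsf Q\Big[G\Big(\frac\beta2\iint R_u\,\xi\xi+\Big(\frac\beta2-1\Big)\int(u'h'-u''\xi)\Big)\Big],\tag{14}$$
*where*
$$R_u(y,t)=-\partial_y\partial_t\Big[\big(1+(y-t)\mathsf q'(y-t)\big)\frac{u(y)-u(t)}{y-t}\Big].$$
*The kernel $R_u$ is smooth and symmetric, and vanishes for $|y-t|\ge\ell$.*

*Proof.* The flow of $u$ preserves the order and fixes the frozen points. Changing variables along it gives
$$\mathsf Q[D_uG]=\mathsf Q\Big[G\Big(\beta D_uH-\sum_ju'(y_j)\Big)\Big].$$
The kernel $J(y,t)=g'(y-t)(u(y)-u(t))$ is continuous, with $J(y,y)=-u'(y)$. Since $y_j-j=-h(y_j)-\xi(y_j)$,
$$D_uH=\frac12\iint J\,dN\,dN+\frac12\sum_ju'(y_j)+\int u\,(\mathcal A-2\mu)h\,dN-2\mu\int u\xi\,dN.$$

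Insert $dN=\varrho\,dy+d\xi$. By (9),
$$\int J(y,t)\varrho(t)\,dt=-u\,(\mathcal A-2\mu)h-g'*(\varrho u),\qquad \frac12\iint J\varrho\varrho=-\int\varrho u\,(\mathcal A-2\mu)h.$$
All terms containing $(\mathcal A-2\mu)h$ therefore cancel. The remaining linear term of the double integral is $-\int\xi\,(\mathcal A-2\mu)(\varrho u)$.

Because $\xi$ takes its midpoint value at each jump, $\xi\,d\xi=\frac12d(\xi^2)$. Hence
$$-2\mu\int u\xi\,dN=-2\mu\int\xi\varrho u+\mu\int u'\xi^2.$$
Finally, $g'(x)=-1/x-\mathsf q'(x)+\mu\,{\rm sgn}\,x$ gives $\partial_y\partial_tJ=R_u-2\mu u'(y)\delta(y-t)$. Thus
$$\frac12\iint J\,d\xi\,d\xi=\frac12\iint R_u\xi\xi-\mu\int u'\xi^2,$$
and the two terms in $\int u'\xi^2$ cancel. It remains to insert $\sum_ju'(y_j)=\int(u'h'-u''\xi)$. ∎

### 5.3 Independence of the boundary

A *test function* is a smooth function $F$ on $(0,\infty)^r$ whose derivatives of order zero to five in the variables $\log s_a$ are bounded by $\|F\|(1+|s|)^2$. All errors below are proportional to $\|F\|$. The estimates up to (20) use only three derivatives, so they also apply to $\mathcal DF$.

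A *local observable* is a function
$$G=F\big(\psi(y_1)-\psi(y_0),\dots,\psi(y_r)-\psi(y_{r-1})\big),\qquad \psi'\asymp1,\quad \psi^{(i)}\lesssim K^{1-i}\ \ (i\ge2).$$

**Lemma 10.** *If a chain $\mathsf Q$ has $W=0$ on $[-\ell_+,\ell_+]$, then $\mathsf Q[G]-\mathsf Q_*[G]$ is negligible for every local observable $G$.*

*Proof.* Both chains are dominated by the chain with data $\min(W,0)$ and $\max(b_j,j)$. Couple either of them to this larger chain so that $y\le y^+$. Take $h=0$. Then $\delta\xi=\xi-\xi^+\ge0$.

Let $\theta(y)=1/\cosh(cy/\ell)$. Since $t^2g''(t)\le1$, we have $\mathcal A\theta\ge\mu\theta$ for small $c$. Take $u(y)=\chi(4y/\ell_+)\theta(y)$. The function $\theta$ is negligible where the cutoff acts, and
$$|R_u(y,t)|\le C\ell^{-3}\theta(y),\qquad |u''|\le C\ell^{-2}\theta.$$
Subtract the two identities (14) with $G=1$. The quadratic terms differ by $\frac\beta2\iint R_u(y,t)\,\delta\xi(y)(\xi+\xi^+)(t)$. By Lemma 8, the quantity $M=\mathbb E\int_{-\ell_+}^{\ell_+}\theta\,\delta\xi$ therefore satisfies
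$$\beta\mu M\le\widetilde{\mathcal O}(\ell^{-2})\,M+\text{negligible}.$$
As $\mu\asymp1/\ell$, it follows that $M$ is negligible. Since $\delta\xi=\sum_j\mathbf 1_{[y_j,y_j^+]}$, so is $\mathbb E(y_j^+-y_j)$ for $0\le j\le r$.

Gluing the two couplings gives a coupling of $\mathsf Q$ and $\mathsf Q_*$ in which these points agree up to a negligible $L^1$ error. To pass to logarithms of spacings, it suffices to show that $\mathsf Q_*[1/s_a]\le CK^2$. Integration by parts gives
$$\frac{|I|}\beta=\mathsf Q_*\Big[2\mu\sum_j(y_j-j)^2+\sum_{i<j}g'(y_j-y_i)\big(y_j-y_i-(j-i)\big)\Big].$$
Only $\mathcal O(K^2)$ pairs contribute, and $\max(0,1/x-\mu)\le-g'(x)\le1/x$ for $x>0$. The required bound follows. ∎

### 5.4 Response to the external field

Call $f$ *admissible* if it is smooth, supported in $[-C\ell_+,C\ell_+]$, and $f^{(i)}\lesssim K^{-i}$. Only a fixed number of derivatives, independent of $\varepsilon$, will be used. Write $\xi(f)=K^{-1}\int f\xi$.

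Let $\mathsf Q$ be a chain satisfying (11). By Lemma 8, $\xi(f)\lesssim1$ off a negligible event. Off that event, for a local observable $G$ and admissible $u,u_1$, we also have
$$G\lesssim1,\qquad D_uG\lesssim K^{-1},\qquad D_uD_{u_1}G\lesssim K^{-2}.\tag{15}$$
Indeed, $D_u$ applied to the logarithm of a spacing is a divided difference of a function varying on the scale $K$. All these quantities are also bounded by a power of $K$ everywhere, so the exceptional event never matters.

**Lemma 11.** *For admissible $f$ there is an admissible $\tilde u$, depending only on $f$ and $h$, such that for every local observable $G$*
$${\rm Cov}_{\mathsf Q}(G,\xi(f))=-\mathsf Q[D_{\tilde u}G]+\widetilde{\mathcal O}(K^{-3}).$$

*Proof.* Let $u_f=(\beta K\varrho)^{-1}\mathcal A^{-1}f$, cut off smoothly at distance $\ell_+$ from the support of $f$. This function is admissible. The cutoff has a negligible effect, because the kernel of $\mathcal A^{-1}$ has exponential tails on the scale $\ell$. Up to negligible terms, (14) reads
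$$\mathsf Q[G\,\xi(f)]=-\mathsf Q[D_{u_f}G]+K^{-1}\mathsf Q\big[G\,(c_f+\xi(f_1)+\Pi_f)\big].\tag{16}$$
Here $c_f\lesssim1$ is a constant, $f_1=(1-\frac\beta2)K^2u_f''$ is admissible, and $\Pi_f=\frac\beta2K\iint R_{u_f}\xi\xi$. Identity (16) also holds with $G$ multiplied by factors $\xi(\cdot)$.

The kernel $K^3R_{u_f}$ is admissible in both variables. Expand it in a Fourier series on a larger square and multiply by a cutoff in each variable. This writes $\Pi_f$ as a series of products $\xi(\cdot)\xi(\cdot)$. The coefficients decay like any prescribed power of the frequency, at the cost of a factor $K^{C\varepsilon}$, so the estimates below may be applied term by term. We also have
$$D_u\xi(f)=-K^{-1}\sum_j(uf)(y_j)=-K^{-1}\int uf\varrho+K^{-1}\xi\big(K(uf)'\big).\tag{17}$$

Subtract a constant from $G$ so that $\mathsf Q[G]=0$.

*Step 1.* We claim that $\mathsf Q[G\,\Pi]\lesssim K^{-1}$ for every product $\Pi$ of at most three factors $\xi(\cdot)$. Apply (16) to one factor. By (15) and (17), the result is $\widetilde{\mathcal O}(K^{-1})$ plus bounded multiples of terms with two fewer factors. The claim follows by induction.

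*Step 2.* For two factors we gain a further power:
$$\mathsf Q[G\,\xi(f)\xi(\tilde f)]\lesssim K^{-2}.$$
To see this, apply (16) with $G\,\xi(\tilde f)$ in place of $G$. Three terms arise.

- The term $\mathsf Q[(D_{u_f}G)\,\xi(\tilde f)]$ is $\widetilde{\mathcal O}(K^{-2})$, by another use of (16) and by (15).
- In $\mathsf Q[G\,D_{u_f}\xi(\tilde f)]$ the constant of (17) drops out, and Step 1 bounds the rest.
- The last term has the prefactor $K^{-1}$, and Step 1 applies to it.

*Step 3.* Step 2 gives $\mathsf Q[G\,\Pi_f]\lesssim K^{-2}$. Use (16) for $f$ and then for $f_1$:
$$\mathsf Q[G\,\xi(f)]=-\mathsf Q[D_{u_f}G]-K^{-1}\mathsf Q[D_{u_{f_1}}G]+\widetilde{\mathcal O}(K^{-3}).$$
So $\tilde u=u_f+u_{f_1}/K$ has the required property. ∎

**Proposition 12.** *Let $\mathsf Q$ be a chain satisfying (11). There is a diffeomorphism $T$, depending only on $h$, such that $T-{\rm id}$ is admissible, $T'(0)=1-h'(0)+\widetilde{\mathcal O}(K^{-2})$, and*
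$$\mathsf Q[G]=\mathsf Q_*[G\circ T]+\widetilde{\mathcal O}(K^{-3})\tag{18}$$
*for every local observable $G$. Here $T$ acts on each point.*

*Proof.* Put $\dot h=\chi(y/\ell_+)h$ and $h_t=h-(1-t)\dot h$. Let $\mathsf Q_t$ be the chain with $W=\mathcal Ah_t$ and the same frozen points as $\mathsf Q$. Up to a constant, $\partial_tH=-\int\xi\,\mathcal A\dot h$. Lemma 11 with $f=\beta K\mathcal A\dot h$ gives
$$\frac d{dt}\mathsf Q_t[G]=-\mathsf Q_t[D_{\tilde u_t}G]+\widetilde{\mathcal O}(K^{-3}).$$
By its explicit construction, $\tilde u_t$ depends continuously on $t$ and $h$, and $K(\tilde u_t-\dot h)$ is admissible.

Let $T_t$ be the flow of $\dot y=-\tilde u(y)$ from time $t$ to time $1$. Then $G\circ T_t$ is a local observable, and $\partial_t(G\circ T_t)=D_{\tilde u_t}(G\circ T_t)$. Hence
$$\frac d{dt}\mathsf Q_t[G\circ T_t]\lesssim K^{-3}.$$
Take $T=T_0$. Since $\mathcal Ah_0=0$ on $[-\ell_+,\ell_+]$, Lemma 10 replaces $\mathsf Q_0$ by $\mathsf Q_*$. ∎

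## 6. Comparison to the Bulk Spacing Distribution

### 6.1 A random dilation

Apply Propositions 7 and 12 to a rigid log-gas. Put $\lambda=T'(r/2)$, and put $\lambda=1$ on the exceptional event. Taylor's formula gives, for rigid configurations,
$$T(y_a)-T(y_{a-1})=s_a\Big(\lambda+T''(r/2)\,\frac{y_a+y_{a-1}-r}2+\widetilde{\mathcal O}(K^{-3})\Big),\tag{19}$$
with $\lambda-1\lesssim K^{-1}$ and $T''\lesssim K^{-2}$. In particular, every test function satisfies
$$\mathbb EF(s)=\mathsf Q_*[F(s)]+\widetilde{\mathcal O}(K^{-1}).\tag{20}$$

The chain $\mathsf Q_*$ is invariant under the reflection $y_j\mapsto r-y_{r-j}$, which reverses the order of the spacings. Call $F$ *symmetric* if it is invariant under this reversal. For such $F$, the contribution linear in $T''$ is odd under the reflection and has mean zero. Thus
$$\mathbb EF(s)=\mathbb E\,\mathsf Q_*[F(\lambda s)]+\widetilde{\mathcal O}(K^{-3}).\tag{21}$$
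This is the random dilation announced in the introduction.

We next identify the bulk law. Consider the Gaussian ensemble of size $n$, with $n/4\le k\le3n/4$. All matrix sizes between $n$ and $2n$ give rigid log-gases of one common size $K=\lfloor cn\rfloor$. By (20) and summation over dyadic sizes, $\mathbb EF(s)$ converges at the rate $n^{-1+C\varepsilon}$, uniformly in $k$.

By [14, Theorem 1], the eigenvalues around any sequence of energies in a compact part of the bulk converge, at unit density, to $\mathrm{Sine}_\beta$. Take $F$ compactly supported in $(0,\infty)^r$, and $\chi_1\in C_c(\mathbb R)$ with integral one. The number of eigenvalues in an unfolded unit interval has bounded moments, by (A.1). So, uniformly for $n/4\le u\le3n/4$,
$$\mathbb E\sum_k\chi_1(\mathcal N_0(x_k)-u)\,F(s^{(k)})\longrightarrow\langle F\rangle,$$
where $s^{(k)}$ denotes the spacings (1) at label $k$. Averaging over $u$ and using (5) shows that the limiting law is $p$.

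Second moments are bounded, so $\mathbb Es_a\to\langle s_a\rangle=1$. For test functions of at most linear growth we conclude that
$$\mathbb EF(s)=\langle F\rangle+\mathcal O(n^{-1+C\varepsilon}).\tag{22}$$

As the *reference gas* of size $K$, take the Gaussian ensemble with $n=K^4$ and $k=\lfloor n/2\rfloor$. For $F$ with bounded logarithmic derivatives up to order five, (20) and (22) give
$$\mathbb E^{\rm ref}F(\bar s)=\langle F\rangle+\mathcal O(K^{-3}),\qquad \mathsf Q_*[\mathcal DF]=\langle\mathcal DF\rangle+\widetilde{\mathcal O}(K^{-1}).\tag{23}$$
They also give $c_*:=r/\mathsf Q_*[s_1+\dots+s_r]=1+\widetilde{\mathcal O}(K^{-1})$.

Now let such an $F$ be symmetric. Apply (21) first to $s_1+\dots+s_r$ and then to $F(\bar s)$. We obtain
$$\mathbb EF(\bar s)=\mathbb E\,\mathsf Q_*\Big[F\Big(\frac{c_*\lambda}{\mathbb E\lambda}s\Big)\Big]+\widetilde{\mathcal O}(K^{-3})=\mathsf Q_*[F(c_*s)]+\frac{{\rm Var}\,\lambda}2\langle\mathcal DF\rangle+\widetilde{\mathcal O}(K^{-3}).\tag{24}$$
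The first term on the right is the same for all rigid log-gases. Subtracting the identity for the reference gas gives
$$\mathbb EF(\bar s)=\langle F\rangle+\frac v2\langle\mathcal DF\rangle+\widetilde{\mathcal O}(K^{-3}),\qquad v={\rm Var}\,\lambda-{\rm Var}^{\rm ref}\lambda\lesssim K^{-2}.\tag{25}$$

### 6.2 The variance of the dilation

Let $\varphi_1\in C_c^\infty(\mathbb R)$ have integral one and vanishing moments of orders $1,\dots,\lceil3/\varepsilon\rceil$. Put $\ell_-=K^{1-2\varepsilon}$ and $\varphi(y)=\ell_-^{-1}\varphi_1(y/\ell_-)$. By (11), $\int\varphi h'=h'(0)+\mathcal O(K^{-3})$. Hence
$$\Lambda:=\sum_j\varphi(y_j)=1+h'(0)+K^{-1}\xi(f)+\mathcal O(K^{-3}),$$
where $f=-K^2\varphi'$ is admissible.

Use (16) with $G=1$ and with $G=\xi(f)$, together with (17):
$$\mathsf Q[\xi(f)]\lesssim K^{-1},\qquad \mathsf Q[\xi(f)^2]=\frac1{\beta K^2}\int f\mathcal A^{-1}f+\widetilde{\mathcal O}(K^{-1}).$$
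So $\mathbb E[\Lambda|\mathcal F]=2-\lambda+\widetilde{\mathcal O}(K^{-2})$. The law of total variance then gives
$${\rm Var}\,\Lambda={\rm Var}\,\lambda+\frac1\beta\int\varphi'\mathcal A^{-1}\varphi'+\widetilde{\mathcal O}(K^{-3}).$$
The middle term does not depend on the gas. Consequently
$$v={\rm Var}\,\Lambda-{\rm Var}^{\rm ref}\Lambda+\widetilde{\mathcal O}(K^{-3}).\tag{26}$$

For the ensembles (C) and (V), take $K=\lfloor c_0\hat k\rfloor$ and evaluate both variances by (6). Write the kernel there as
$$\log\frac{w(k+y)+w(k+t)}{|w(k+y)-w(k+t)|}=-\log|y-t|+\Sigma(y,t).$$
The term $-\log|y-t|$ cancels in (26). The function $\Sigma$ is analytic, with bounded oscillation, for $|y|,|t|\le c\hat k$. Taylor expansion gives
$$\partial_1\partial_2\Sigma(0,0)=-\frac14\Big(\frac{w'}w\Big)^2-\frac16\{w,u\}=\beta\pi^2v_k.$$
In particular $v_k=\mathcal O(\hat k^{-2})$. By the moment conditions on $\varphi$,
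$$\iint\varphi'(y)\varphi'(t)\Sigma(y,t)\,dy\,dt=\beta\pi^2v_k+\mathcal O(K^{-3}).$$
For the reference gas the same integral is $\mathcal O(K^{-8})$. Therefore
$$v=v_k+\widetilde{\mathcal O}(K^{-3}).\tag{27}$$

### 6.3 Total variation

Let $\kappa$ be a Schwartz function on $\mathbb R^r$, invariant under permutations, whose Fourier transform is compactly supported and equals one near zero. Put $\kappa_\delta(t)=\delta^{-r}\kappa(t/\delta)$.

**Lemma 13.** *In a rigid log-gas let $z_j=\psi(y_j)$, where $\psi'\asymp1$ and $\psi^{(i)}=\mathcal O(K^{1-i})$ on $[-2K,2K]$ for all $i\ge2$. Let $P$ be the law of $t_a=\log(z_a-z_{a-1})$, $a=1,\dots,r$. For fixed $\varepsilon_1>0$, the norm $\|P-\kappa_\delta*P\|_{\rm TV}$ is negligible, uniformly in $\delta\le K^{-\varepsilon_1}$.*

*Proof.* Let $m=\lceil K^{\varepsilon_1/4}\rceil$. Condition on $\mathcal G$, on the points with $j\le0$ or $j\ge r+m$, and on the ratios $(z_{r+j}-z_r)/(z_{r+m}-z_r)$ for $0<j<m$. Discarding a negligible event, we may assume that the conditioned $y_j$ are within $\sqrt m$ of $j$. We may also assume that any fixed number of derivatives of $U$ are bounded on $[-K/2,K/2]$. Then $Y=z_{r+m}-z_0\asymp m$.

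Write the conditional density of $t$ as $e^\Theta$. The Jacobian contributes $\sum_at_a+(m-1)\log(Y-\sum_ae^{t_a})$ to $\Theta$.

Each difference $z_j-z_i$ is a nonnegative constant plus a combination of the $e^{t_a}$ and of $Y-\sum_ae^{t_a}$, with coefficients in $[0,1]$. On the set $\sum_ae^{t_a}\le Y/2$, all $t$-derivatives of $\log(z_j-z_i)$ are therefore $\mathcal O(\min(1,Y/(z_j-z_i)))$. Their sum over the pairs containing a moving point is $\mathcal O(m^2\log K)$. The smooth terms contribute $\mathcal O(m^{1+|\alpha|})$ to $\partial^\alpha\Theta$. Thus $\partial^\alpha\Theta=\mathcal O(m^{3|\alpha|})$ on this set, for $|\alpha|\geq1$.

Multiply the density by $\chi(6\sum_ae^{t_a}/Y)$. By (G1), this removes negligible mass on average. The derivatives of order $i$ of the product have $L^1$ norm $\mathcal O(m^{3i})$. All higher moments of $\kappa$ vanish, so smoothing changes the product by $\mathcal O((\delta m^3)^i)$ in $L^1$, for every $i$. ∎

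If $|F|\le1$, its smoothing by $\kappa_\delta$ in the variables $\log s_a$ has derivatives of order up to five bounded by $\mathcal O(\delta^{-5})$. Smoothing also preserves symmetry. With $\delta=K^{-\varepsilon}$, this costs only a factor $K^{5\varepsilon}$.

Apply this first to the laws $P_n$ at the centre of the Gaussian ensemble. By (22) and Lemma 13, $\|P_n-P_{2n}\|_{\rm TV}=\mathcal O(n^{-1/2})$. Hence $\|P_n-p\|_{\rm TV}=\mathcal O(n^{-1/2})$, with $p$ written in logarithmic variables. Choosing $n\approx\delta^{-2D}$ gives
$$\|p-\kappa_\delta*p\|_{\rm TV}=\mathcal O(\delta^D)\quad\text{for every }D.$$
By Bernstein's inequality on dyadic frequency shells, $p$ has a smooth density in these variables, with all derivatives integrable. In these variables $\mathcal D^*$ has constant coefficients. So $\mathcal D^*p$ is integrable, and smoothing changes it negligibly as well.

*Proof of Theorems 1 and 4.* Smooth the three measures $\bar p$, $p$ and $\mathcal D^*p$ at the scale $\delta=K^{-\varepsilon}$. The resulting errors are negligible. For the smoothed measures, (25) is a bound in total variation. As $\varepsilon$ is arbitrary, Theorem 4 follows. Lemma 6 and (27) then give Theorem 1. ∎

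*Proof of Corollary 2.* (a) Take $\psi\propto\sqrt X$ with $\psi'(0)=1$. Then $1/\psi'\propto\sqrt{(1-A/X)(B-X)}$, where $X\asymp k^2/n$ and $A=\mathcal O(1/n)$. For $n\ge k^2$ this gives $\psi''=\mathcal O(k^{-3})$. Off a negligible event, the normalised spacing is therefore $\bar s\,(1+\widetilde{\mathcal O}(k^{-3}))$.

The exceptional event changes the mean negligibly. Below $B$ this follows from (5). The event $x_{k+1}>B$ has probability $\mathcal O(n^{-D})$ for every $D$, while the moments of $\sum_jx_j$ grow polynomially in $n$.

Next, $\frac2\pi\sqrt{n\gamma(u)}=u+\mathcal O(1)$, so $w(u)={\rm const}\cdot(u+\mathcal O(1))$ on the complex disc $|u-k|\le ck$. Cauchy's estimates give $v_k=-1/(4\beta\pi^2k^2)+\mathcal O(k^{-3})$. Now use (25), (27) and Lemma 13.

(b) A bounded dilation-invariant function integrates to zero against $\mathcal D^*p$.

(c) Take $\psi=X/X'(0)$ in (18), and expand $\psi\circ T$ as in (19). Its second and third derivatives are $\widetilde{\mathcal O}(K^{-1})$ and $\widetilde{\mathcal O}(K^{-2})$. The odd term again drops out. So (21) and (24) hold with error $\widetilde{\mathcal O}(K^{-2})$ and with $\lambda=(\psi\circ T)'(1/2)=1+\widetilde{\mathcal O}(K^{-1})$. The exceptional event is controlled by (G1) and the bound $|X(y)-X(0)|\le Cd(1+|y|/\hat k)^2$. Conclude with (23) and Lemma 13. ∎

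## 7. Conclusion

In the ensembles considered, a spectral edge changes the unfolded and normalised spacing distribution in only one way at second order: it changes the variance of a common dilation of the spacings. The shape $(s^2p)''$ of the correction is therefore the same at the hard edge, at the soft edge and in the bulk, for every $\beta>0$.

The coefficient is small. For $\beta=2$, the prefactor in (4) is $1/(16\pi^2k^2)\approx0.0063/k^2$. Evaluated with the Wigner surmise, the correction raises the density near its maximum by about $0.025/k^2$. This agrees in sign and order of magnitude with the numerical findings of [1]. Our theorems are asymptotic in $\hat k$, however, and give no explicit bound for the first few spacings. For spacings that are not unfolded, we have determined the correction term only at the hard edge. Elsewhere Corollary 2(c) gives only the upper bound.

Theorem 4 uses the ensemble only through Definition 3. It applies to any other potential or smooth pair interaction for which that definition can be verified.

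## Appendix A. Rigidity and the Mesoscopic Variance

We prove Lemma 5. For $z=E+i\eta$ with $\eta>0$, let
$$\mathsf G(z)=\sum_j\frac1{z-x_j},\qquad \mathsf G_0(z)=\int\frac{\rho(t)\,dt}{z-t},\qquad \Delta=\mathsf G-\mathsf G_0,$$
and let $\mathsf b(z)=\sqrt{(z-A)(z-B)}\sim z$. Norms are $L^q$ norms with arbitrary fixed $q$. We first establish
$$\|\Delta(z)\|\le\frac C\eta\quad(A\le E\le B),\qquad \|\#\{j:x_j\notin[A,B]\}\|\le C.\tag{A.1}$$
In (V), $\eta$ is restricted to be at most a small constant. We repeatedly use
$$\#\{j:|x_j-E|\le\eta\}\le2\eta\,|{\rm Im}\,\mathsf G(z)|.\tag{A.2}$$

### A.1 The local law

In (V), the first bound in (A.1) is [13, Theorem 1.1]. By [13, Corollary 1.6], the probability of an eigenvalue farther than $tn^{-2/3}$ from $[A,B]$ is at most $Ce^{-ct^{3/4}}$, for $0\le t\le n^{2/3}$. By (A.2), the number of eigenvalues within that distance of an edge has norm $\mathcal O(1+t^{3/2})$. Summing over integers $t$ proves the second bound.

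For (C) with $N_{\rm f}=0$, we adapt the moment argument of [13]. Integration by parts along the vector field $x/(z-x)$ gives
$$\mathbb E\Big[\Psi\Big(\frac\beta2\big(z\mathsf G^2+(\nu-z)\mathsf G+n\big)+\Big(\frac\beta2-1\Big)(z\mathsf G)'\Big)+\sum_j\frac{x_j\,\partial_j\Psi}{z-x_j}\Big]=0.\tag{A.3}$$
Put
$$M=2z\mathsf G+\nu-z,\qquad P=M^2-\mathsf b^2,\qquad \tau=\sum_j\frac{\eta x_j}{|z-x_j|^2},\qquad \sigma=\frac{|z|}\eta.$$
Then $P=4z(z\mathsf G^2+(\nu-z)\mathsf G+n)$, $M+\mathsf b=2z\Delta$ and ${\rm Im}\,M=-2\tau-\eta$. Moreover,
$$|(z\mathsf G)'|\le\frac\tau\eta,\qquad \sum_j\frac{x_j|\partial_jP|}{|z-x_j|}\le\frac{4|M||z|\tau}{\eta^2}.$$
Take $\Psi=P^{q-1}\bar P^q$ in (A.3). Hölder's inequality and $\tau\le|M|$ yield, in $L^{2q}$,
$$\|P\|\le C\sigma\|\tau\|^{1/2}\|M\|^{1/2}.\tag{A.4}$$
Since $\|M\|\le|\mathsf b|+\|P\|^{1/2}$, it follows that $\|P\|\le C\sigma(|\mathsf b|+\sigma)$. Therefore
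$$\min_\pm|M\pm\mathsf b|\le\min\big(|P|/|\mathsf b|,\,|P|^{1/2}\big)$$
has norm at most $C\sigma$.

For $E\in[A,B]$ we have $|M-\mathsf b|\ge{\rm Im}\,\mathsf b\ge|\mathsf b|/\sqrt2$, and so $|M+\mathsf b|\le4|M-\mathsf b|$. This proves the first bound in (A.1), for all $\eta>0$.

For $E>0$ outside $[A,B]$, let $d_E={\rm dist}(E,\{0,A,B\})$ and $\omega=d_E|\mathsf b(E)|/E$. Suppose $\omega\ge1$, and take $\eta=\frac12d_E\omega^{-2/3}$. Then both $\sigma/|\mathsf b|$ and $|{\rm Im}\,\mathsf b|/\sigma$ are $\mathcal O(\omega^{-1/3})$. Inserting (A.4) into $2\tau\le|{\rm Im}\,\mathsf b|+|P|/|\mathsf b|$ gives
$$\|\tau\|\le C\big(|{\rm Im}\,\mathsf b|+\sigma^2/|\mathsf b|\big)\le C\sigma\omega^{-1/3}.$$
The number of eigenvalues in $[E-\eta,E+\eta]$ is at most $C\tau/\sigma$. It is an integer and $q$ is arbitrary, so its norm is $\mathcal O(\omega^{-D})$ for every $D$. By a covering, the number of eigenvalues in an interval with $\omega\ge1$ has norm at most $C+C\int\omega^{-1}dE/d_E$.

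This integral is bounded to the right of $B$. For large $\nu$ it is also bounded on $[A\nu^{-2q-1},A]$, because $\omega\asymp\nu$ below $A/2$. The parts with $\omega<1$ lie within $\mathcal O(1)$ level spacings of an edge and are handled by (A.2).

It remains to treat the smallest eigenvalues. Since $\int\rho(t)dt/t=n/\nu$ and $A\le\nu^2/(4n)$, inequality (A.2) at $z=A+iA$ gives $\|\mathcal N(A)\|\le C(1+\nu)$. This suffices for bounded $\nu$. For large $\nu$, integration by parts along the constant vector field gives $\mathbb E\sum_j1/x_j\le Cn/\nu$. Hence $\mathbb P(x_1<A\nu^{-2q-1})\le C\nu^{-2q}$, and the Cauchy–Schwarz inequality completes the proof of (A.1).

### A.2 The counting function

Let $1\le u\le n/2$, $E_1=\gamma(1)$ and $E_2=\gamma(u)$. The increment of $\mathcal N-\mathcal N_0$ between these points is $\pi^{-1}{\rm Im}\int\Delta\,dz$. The integral runs over the upper three sides of the rectangle of height $c(E_2-A)$ above $[E_1,E_2]$.

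Cut each vertical side at the height $\eta_E=c'/\rho(E)$. By (A.1), the part of the contour above the cuts has norm $\mathcal O(\log(2+u))$. For the parts below, use
$$\Big|\int_0^\eta\frac{t\,d\eta'}{t^2+\eta'^2}-\frac{\eta t}{t^2+\eta^2}\Big|\le\frac{C\eta^2}{t^2+\eta^2}.$$
This bounds each of them by $C\eta_E(|\Delta|+|{\rm Im}\,\mathsf G_0|)(E+i\eta_E)$, which has bounded norm. By (A.1) and (A.2), $\mathcal N(E_1)$ has bounded norm too. Arguing in the same way from the upper edge proves (5) in the absence of flavours.

The factor $x+m_f^2$ is increasing, and $(x+m_f^2)/x$ is nonincreasing. By (13), the ensemble with flavours lies stochastically between the ensembles without flavours that have parameters $\nu$ and $\nu+2N_{\rm f}/\beta$. Direct differentiation gives $\int|\partial_\nu\rho|\le1$. So (5) holds uniformly in the masses.

### A.3 The variance

Regard $f$ as a function of $x$. It varies on the scale $d_K=K/\rho(\gamma(k))$. Let $\Psi=\sum_jf(x_j)-\mathbb E\sum_jf(x_j)$. By (5), for $|z-\gamma(k)|\le Cd_K$,
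$$\Psi\prec1,\qquad \Delta(z)\prec\eta^{-1},\qquad \Delta'(z)\prec\eta^{-2}.$$
We claim that in this region
$$\mathbb E[\Psi\Delta(z)]=\frac1{\pi\beta\,\mathsf b(z)}\int\frac{f'(t)\,|\mathsf b(t)|}{z-t}\,dt+\mathcal O\Big(\frac{K^\varepsilon d_K}{K\eta^2}\Big).\tag{A.5}$$

In (C), the flavours add $\sum_{f,j}x_j/((x_j+m_f^2)(z-x_j))$ to the round bracket in (A.3). By (5), the fluctuation of this sum is $\prec\eta^{-1}$ uniformly in the masses, because $x/(x+m_f^2)$ has total variation at most one. The quadratic expression in (A.3) equals $-\mathsf b\Delta+z\Delta^2$. Thus
$$\frac\beta2\,\mathsf b(z)\,\mathbb E[\Psi\Delta(z)]=\int\frac{tf'(t)\rho(t)}{z-t}\,dt+\mathcal O\big(K^\varepsilon\gamma(k)\eta^{-2}\big).$$
Since $t\rho(t)=|\mathsf b(t)|/(2\pi)$ and $|\mathsf b(z)|\asymp\gamma(k)K/d_K$, this is (A.5).

In (V), multiply $\Psi$ by a smooth cutoff confining all eigenvalues to a small neighbourhood of $[A,B]$. The resulting error is $\mathcal O(n^{-D})$ for every $D$. The vector field $1/(z-x)$ gives
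$$\mathbb E\Big[\Psi\Big(\frac\beta2\Big(\mathsf G^2-nV'\mathsf G+n\sum_j\frac{V'(z)-V'(x_j)}{z-x_j}\Big)+\Big(\frac\beta2-1\Big)\mathsf G'\Big)+\sum_j\frac{\partial_j\Psi}{z-x_j}\Big]=0.$$
Use $2\mathsf G_0-nV'=-2n\mathsf r\mathsf b$ and divide by $\beta n\mathsf r(z)$. This shows that
$$\mathcal E(z)=\mathsf b(z)\,\mathbb E[\Psi\Delta(z)]-\frac1{\pi\beta}\int\frac{f'(t)|\mathsf b(t)|}{z-t}\,dt$$
is the sum of a function analytic near $[A,B]$ and a remainder. In the region of (A.5), the remainder is $\prec1/(n\eta^2)$. On a fixed contour around $[A,B]$, it is $\prec(\log^2n+1/d_K)/n\prec1/(nd_K)$.

Outside that contour, $\mathcal E$ is analytic and vanishes at infinity. Its Cauchy integral therefore vanishes inside the contour. This bounds the analytic part by $\mathcal O(K^\varepsilon/(nd_K))$. As $n|\mathsf b(z)|\asymp K/d_K$, we again obtain (A.5).

Finally, extend $f$ to the complex plane by $\tilde f=(f+i\eta f'-\frac12\eta^2f'')\chi(\eta/d_K)$. Then
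$$|\bar\partial\tilde f|\le C\eta^2d_K^{-3},\qquad f(x)=-\frac1\pi\int\frac{\bar\partial\tilde f(z)}{z-x}\,d^2z.$$
Integrate (A.5), and its complex conjugate in the lower half-plane, against $\bar\partial\tilde f$. The error contributes $\mathcal O(K^{-1+\varepsilon})$. The jump of the main term across the real axis contributes
$$\frac1{\beta\pi^2}\int\frac{f(x)}{|\mathsf b(x)|}\,{\rm p.v.}\!\int\frac{f'(t)|\mathsf b(t)|}{x-t}\,dt\,dx,$$
which is the variance formula of [11]. With $w$ regarded as a function of $x$,
$$\partial_x\log\frac{w(x)+w(t)}{|w(x)-w(t)|}=-\frac{|\mathsf b(t)|}{|\mathsf b(x)|\,(x-t)}.$$
An integration by parts now gives (6). ∎

## References

[1] G. Akemann, V. Gorski and M. Kieburg, *Consecutive level spacings in the chiral Gaussian unitary ensemble: From the hard and soft edge to the bulk*, arXiv:2112.12447.

[2] T. Tao, *The asymptotic distribution of a single eigenvalue gap of a Wigner matrix*, Probab. Theory Related Fields **157** (2013) 81.

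[3] L. Erdős and H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, J. Eur. Math. Soc. **17** (2015) 1927.

[4] F. Bekerman, A. Figalli and A. Guionnet, *Transport maps for β-matrix models and universality*, Commun. Math. Phys. **338** (2015) 589.

[5] A. Zhang, *Quantitative gap universality for Wigner matrices*, arXiv:2507.20442.

[6] S. G. G. Johnston, *Log-concavity and concentration bounds for β-ensemble gaps*, arXiv:2601.04869.

[7] P. J. Forrester and B.-J. Shen, *Finite size corrections in the bulk for circular β ensembles*, arXiv:2505.09865.

[8] S. M. Nishigaki, *Distributions of consecutive level spacings of circular unitary ensemble and their ratio: finite-size corrections and Riemann ζ zeros* (2025); see also arXiv:2611.34553.

[9] R. J. Baxter, Proc. Camb. Phil. Soc. **59** (1963) 779; H. Kunz, *The one-dimensional classical electron gas*, Ann. Phys. **85** (1974) 303.

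[10] R. Bauerschmidt and T. Bodineau, *A very simple proof of the LSI for high temperature spin systems*, J. Funct. Anal. **276** (2019) 2582.

[11] K. Johansson, *On fluctuations of eigenvalues of random Hermitian matrices*, Duke Math. J. **91** (1998) 151.

[12] M. Shcherbina, *Change of variables as a method to study general β-models: bulk universality*, J. Math. Phys. **55** (2014) 043504.

[13] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. **390** (2022) 1017; arXiv:2103.06841.

[14] B. Valkó and B. Virág, *Continuum limits of random matrices and the Brownian carousel*, Invent. Math. **177** (2009) 463.

[15] S. Karlin and Y. Rinott, *Classes of orderings of measures and related correlation inequalities I*, J. Multivariate Anal. **10** (1980) 467.
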